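# A One-Solve Hierarchical Algorithm for Optimal Transport on Quasi-Uniform Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical solvers for optimal transport (OT) refine each level through a sequence of sparse linear programs (LPs). The known scale-independent bound on the length of this sequence assumes that all iterates are uniformly Lipschitz and stay near the warm start. We show that a different refinement needs only one LP, with no assumption on the iterates or the marginals.

We consider clouds of $n$ points in fixed dimension $d$ that have bounded density, lie in a cube of volume $O(n)$, and have $O(\log n)$-bit coordinates. No grid structure is required. For the squared Euclidean cost we construct an explicit LP of size $O(n\log^2 n)$ in which the marginals appear only on the right-hand side. Each of its optimal solutions gives an exactly optimal coupling. If an optimal coupling lies within a given distance $R\ge1$ of the coarse one, the size drops to $O(n\min\{R^d,\log n\log 2R\})$, which is linear for bounded $R$.

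The construction also gives size $n\operatorname{polylog}n$ for smooth, uniformly twisted costs evaluated by circuits of depth $O(\log\log n)$, and for $\|s-t\|^p$ with fixed rational $p>1$, rounded to $\Theta(\log n)$ bits. These results bound the number and size of the LPs, not the running time of an LP solver.

## 1 Introduction

Optimal transport compares two distributions by the cheapest way of moving one onto the other. Let $\mathbb S,\mathbb D\subset\mathbb R^d$ be finite sets carrying nonnegative weights $u,v$ of equal total mass. For a cost $c$, the discrete Kantorovich problem is

$$
\mathrm{OT}(u,v)=\min_{\pi\ge0}\ \sum_{s,t}c(s,t)\pi(s,t)\quad\text{s.t.}\quad \sum_t\pi(s,t)=u_s,\quad \sum_s\pi(s,t)=v_t. \tag{1}
$$

With $n=|\mathbb S|+|\mathbb D|$ points, this LP has up to $n^2/4$ variables, although some optimal coupling has fewer than $n$ nonzero entries. Hierarchical methods exploit this sparsity. They solve a coarse problem, estimate the fine support from it, and then alternate between solving (1) on the estimate and updating the estimate.

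The main theorem for `HALO` (Anonymous, 2026, Theorem 1) bounds this refinement for the squared Euclidean cost. Besides three conditions on the point sets, it assumes that the maps extracted from *all* iterates are uniformly Lipschitz and remain within a fixed distance of the initial map. These assumptions confine the optimal coupling to a distance $R$ from the warm start. The proof then gives $O(R^d)$ solves of size $O(nR^d)$. The assumptions on the iterates cannot be checked before the run, and $R$ can be comparable to the diameter of the data (Remark 2).

**Related work** Three lines of work bear on this question. The first consists of multiscale algorithms (Mérigot, 2011; Oberman & Ruan, 2015; Schmitzer, 2016; Gerber & Maggioni, 2017; Sun et al., 2026). Schmitzer's shielding condition certifies global optimality from a sparse neighborhood and underlies the `HALO` bound. The more recent `HELLO` solver (Xia et al., 2026) keeps an active support of linear size for general costs and is proved to terminate finitely.

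The second line replaces (1) by a smaller LP that is exact for all marginals. Ling & Okada (2007) do so for the $\ell_1$ cost on grids. For the squared Euclidean cost on grids, Auricchio et al. (2018) give a flow model with $O(n^{1+1/d})$ arcs, which is used by Zhang et al. (2025) and Jacobs & Phillips (2026). These models move mass along one axis at a time, so they need a product grid and a cost that is a sum over coordinates. We know of no published exact formulation of near-linear size for scattered points.

The third line bounds running times directly, using geometric data structures (Sharathkumar & Agarwal, 2012; Lahn & Raghvendra, 2021). It addresses a different quantity from the one studied here.

**Main contributions** We introduce `FOLD`, a refinement step that represents a large active support by a small LP. Regions of $\mathbb S\times\mathbb D$ that cannot be nearly optimal at the same time share one set of variables. This is a relaxation, since mass from different regions can mix, and we prove that it is exact. For the clouds described in the abstract, we obtain the following.

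i). One LP of size $O(n\log^2n)$ solves (1) with squared Euclidean cost, for arbitrary real marginals and without a warm start. With high probability, the same holds for random samples from bounded densities on a cube.

ii). Given a warm start within distance $R$, one LP of size $O(n\min\{R^d,\log n\log 2R\})$ suffices.

iii). The cost need not be quadratic, translation invariant, or a sum over coordinates. Uniformly twisted costs with shallow circuits have exact LPs of size $n\operatorname{polylog}n$. So do the rounded costs $\|s-t\|^p$ with rational $p>1$.

Table 1: Guarantees for the squared Euclidean cost on quasi-uniform clouds with $O(\log n)$-bit coordinates.

| Method | Further hypotheses | LP solves | LP size |
|---|---|---|---|
| Problem (1) | none | 1 | $O(n^2)$ |
| Auricchio et al. (2018) | product grid | 1 | $O(n^{1+1/d})$ |
| `HALO`, Theorem 1 | directional coverage; Lipschitz and stable iterates | $O(R^d)$ | $O(nR^d)$ |
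| Theorem 1(b) | an optimum within $R$ of the warm start | 1 | $O(n\min\{R^d,\log n\log 2R\})$ |
| Theorem 1(a) | none | 1 | $O(n\log^2n)$ |

Several ingredients are borrowed. Parametrizing a monotone set by $s+t$ is due to Minty (1962), and McCann et al. (2012) extended it to smooth costs. Removing the separable part of a kernel on nested pairs of cubes is the basis of butterfly algorithms (Candès et al., 2009). The idea that a relaxed network of logarithmic depth can give an exact LP comes from Goemans (2015). Encoding Boolean gates by linear inequalities is classical (Valiant, 1982), and Hrubeš (2012) relates formula size to nonnegative rank. Our contribution is the folded LP and the truncated dual certificate that proves it exact.

**Organization** Section 2 presents the algorithm and the main theorem. Section 3 treats general costs, and Section 4 discusses limitations. The proofs are in Appendix A.

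**Notation** The *size* of an LP is its total number of variables, constraints and nonzero coefficients. Constants in $O(\cdot)$ may depend on $d$. We write $[\kappa]=\{1,\dots,\kappa\}$. A function of $(s,t)$ is *separable* if it has the form $F(s)+G(t)$. A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *monotone* if $\langle s-s',t-t'\rangle\ge0$ for all $(s,t),(s',t')\in\Gamma$. The support of an optimal coupling for the squared Euclidean cost is monotone, since otherwise exchanging two targets would lower the cost.

## 2 FOLD: Refinement by a Single Linear Program

### 2.1 Outline of the Framework

Our standing assumption concerns only the positions of the points.

**Assumption 1** *The sets $\mathbb S,\mathbb D$ lie in $[0,r)^d$, where $r=2^L$. Each unit cell $\xi+[0,1)^d$, $\xi\in\mathbb Z^d$, contains at most $\kappa$ points of each set. All coordinates are multiples of $2^{-\beta}$, for an integer $\beta\ge0$.*

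Put $N=\kappa r^d$. We call the clouds *quasi-uniform* if $\kappa=O(1)$ and $r^d=O(n)$. Points are labeled and may coincide. By adding points of zero mass at cell corners, we assume that each cell contains exactly $\kappa$ sources and $\kappa$ targets.

A *block* is a product of two dyadic cubes of equal side. Algorithm 1 selects an active support made of blocks and solves (1) on it. The choice $R=r$ selects all of $\mathbb S\times\mathbb D$ and needs no coarse solution.

> **Algorithm 1** `FOLD`
>
> **Input:** marginals $u,v$; a radius $R\ge1$; if $R<r$, a finite monotone set $\Gamma\subset[0,r)^d\times[0,r)^d$, such as the support of a coarse optimal coupling.
>
> 1). Let $w$ be the least power of two with $w\ge\min\{R,r\}$.
>
> 2). If $w=r$, select the unique block of side $r$. Otherwise select the blocks of side $w$ that meet $\Gamma$, and all blocks of side $w$ that touch them.
>
> 3). Represent each selected block by its folded LP (Definition 3) or by its list of pairs, whichever is smaller. Let the marginals of the blocks be variables that sum to $u$ and $v$.
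>
> 4). Minimize the sum of the objectives, and read off the coupling as in Proposition 1.

### 2.2 Hierarchy: Folding the Tree of Blocks

For $0\le\ell\le L$, a block of level $\ell$ has side $w=2^\ell$. We index it by $B=(P,Q)$ with $P,Q\in\{0,\dots,r/w-1\}^d$. Its source cube is $wP+[0,w)^d$ and its target cube is $wQ+[0,w)^d$. For $\ell\ge1$ its children are the blocks $(2P+a,2Q+b)$, where $(a,b)\in\{0,1\}^d\times\{0,1\}^d$ is the *label* of the child. The block of level $L$ is the *root*.

**Definition 1 (Folded hierarchy)** *Fix an integer $K\ge2$. The key of a block $(P,Q)$ of level $\ell$ is*

$$\mathrm{key}(P,Q)=(\ell,\ P+Q,\ P\bmod K).$$

*The key of a child is determined by its label and the key of its parent. The folded hierarchy is the directed graph on keys that has, for each key of positive level and each label, one arc to the resulting child key.*

Level $\ell$ has $(r/w)^{2d}$ blocks but at most $(2Kr/w)^d$ keys. Suppose that $(s,t)$ and $(s',t')$ lie in distinct blocks with the same key. Then

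$$
s-s'=w(E+\zeta),\qquad t-t'=-w(E+\zeta'),\qquad E\in K\mathbb Z^d\setminus\{0\},\quad \|\zeta\|_\infty,\|\zeta'\|_\infty<1. \tag{2}
$$

For large $K$ these two differences point in nearly opposite directions, so exchanging $t$ and $t'$ lowers the cost substantially. This is why the two blocks can share variables.

Points within a cube of level $\ell$ are addressed by *slots* in $\Sigma_\ell=\{0,\dots,w-1\}^d\times[\kappa]$. Slot $(\xi,i)$ is the $i$-th point in the unit cell at offset $\xi$. Slot $\sigma=(\xi,i)$ of the child cube $a$ is slot $a\sigma:=(wa+\xi,i)$ of its parent. We identify $\Sigma_0$ with $[\kappa]$.

### 2.3 Sparsity: Solving OT on the Folded Hierarchy

For scattered points, the same slot holds different offsets in different cubes. Mass therefore carries a bit string, called its *tag*, from which its cost can be computed. The LP stores only the total mass and the mass of each bit.

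A *register* is a vector $\rho=(\rho_0,\rho_1,\dots,\rho_m)$ with $\rho_0\ge0$ and $0\le\rho_k\le\rho_0$. Its mass is $|\rho|=\rho_0$. A string $\omega\in\{0,1\}^m$ gives the register $[\omega]=(1,\omega)$. Given weights $\theta_k\ge0$ with $\sum_k\theta_k\le1$, define

$$
\operatorname{dist}(\rho,\omega)=\sum_{k=1}^m\theta_k\,\bigl|\rho_k-\omega_k\rho_0\bigr|\ \le\ |\rho| .
$$

For fixed $\omega$ this is a *linear* function on registers, because each absolute value equals $\rho_k$ or $\rho_0-\rho_k$.

The next definition lists what the construction needs from the cost. For the squared Euclidean cost, the tag will be the fractional part of a point, and $c_\ell$ will be $-2$ times the inner product of the offsets within the cubes of level $\ell$.

**Definition 2 (Encoding)** *An encoding of $c$ with constants $A>0$ and $K$ consists of the following data.*

- *A tag for every point, all of one length; a word $z(a,b)$ for every label, all of one length (possibly zero); and weights $\theta_k$ on bit positions. The tag $\omega(x,B)$ of a point $x$ in a block $B$ is its own tag followed by the words of the labels leading from the root to $B$.*
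- *Functions $c_0,\dots,c_L$ on $\mathbb S\times\mathbb D$ such that $c-c_L=f_0(s)+g_0(t)$ is separable.*
- *Convex, positively homogeneous, piecewise linear functions $\Phi_{e,\sigma}(\rho)$ and $\Phi'_{e,\sigma}(\rho)$ for every arc $e$ into level $\ell$ and every $\sigma\in\Sigma_\ell$, and one such function $\Psi(\rho,\rho')$ on pairs of registers of equal mass.*

*With $w=2^\ell$, these data satisfy four conditions.*

1. *(Bounds) $|c_\ell|\le Aw^2$ and $\Psi(\rho,\rho')\ge-A|\rho|$. For arcs into level $\ell$, both $\Phi_{e,\sigma}(\rho)$ and $\Phi'_{e,\sigma}(\rho)$ are at least $-Aw^2|\rho|$.*

2. *(Arcs) Let $B'$ be a block of level $\ell$ with parent $B$, and let $e$ be the corresponding arc. Let $(s,t)\in B'$ have slots $\sigma,\sigma'$ in $B'$ and tags $\omega,\omega'$ in $B$. Then*
$$\Phi_{e,\sigma}([\omega])+\Phi'_{e,\sigma'}([\omega'])=c_{\ell+1}(s,t)-c_\ell(s,t).$$
*Moreover, every register $\rho$ satisfies*
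$$\Phi_{e,\sigma}(\rho)\ge|\rho|\,\Phi_{e,\sigma}([\omega])-Aw^2\operatorname{dist}(\rho,\omega),$$
*and likewise for $\Phi'_{e,\sigma'}$ and $\omega'$.*

3. *(Terminals) If $(s,t)$ has tags $\omega,\omega'$ in its block of level $0$, then $\Psi([\omega],[\omega'])=c_0(s,t)$ and*
$$\Psi(\rho,\rho')\ge|\rho|\,c_0(s,t)-A\operatorname{dist}(\rho,\omega)-A\operatorname{dist}(\rho',\omega').$$

4. *(Separation) If $(s,t)$ and $(s',t')$ lie in distinct blocks of level $\ell$ with the same key, then*
$$c(s,t)+c(s',t')-c(s,t')-c(s',t)>32Aw^2.$$

For an arc $e$ with label $(a,b)$, let $T_e$ be the linear map that appends $|\rho|\,z(a,b)$ to a register $\rho$. A *site* is a pair consisting of a key and a slot of the same level. Sources and targets have separate copies of each site.

**Definition 3 (Folded LP)** *The variables are source registers $\rho$ and target registers $\rho'$, which move between sites as follows.*

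- *The supply $u_s[\omega(s,\mathrm{root})]$ enters the root site of each source $s$, and $v_t[\omega(t,\mathrm{root})]$ enters the root site of each target $t$.*
- *Let $e$ be an arc with label $(a,b)$ from a key $k$ to a key $k'$ of level $\ell$, and let $\sigma\in\Sigma_\ell$. The register $\rho_{e,\sigma}$ leaves the source site $(k,a\sigma)$, and $T_e\rho_{e,\sigma}$ enters $(k',\sigma)$. The register $\rho'_{e,\sigma}$ leaves the target site $(k,b\sigma)$, and $T_e\rho'_{e,\sigma}$ enters $(k',\sigma)$.*
- *For each key $k$ of level $0$ and $i,j\in[\kappa]$, the terminal registers $\rho_{kij}$ and $\rho'_{kij}$ leave the source site $(k,i)$ and the target site $(k,j)$, respectively.*

*At every site, the entering and leaving registers have the same vector sum. In addition, we impose the balance constraints*

$$
\sum_\sigma|\rho_{e,\sigma}|=\sum_\sigma|\rho'_{e,\sigma}|=:\mu_e,\qquad |\rho_{kij}|=|\rho'_{kij}|. \tag{3}
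$$

*The objective to be minimized is*

$$
J=\langle u,f_0\rangle+\langle v,g_0\rangle+\sum_{e,\sigma}\bigl(\Phi_{e,\sigma}(\rho_{e,\sigma})+\Phi'_{e,\sigma}(\rho'_{e,\sigma})\bigr)+\sum_{k,i,j}\Psi(\rho_{kij},\rho'_{kij}). \tag{4}
$$

Epigraph variables turn (4) into a linear objective. We treat $u,v$ as variables fixed by equations, so the given marginals appear only on the right-hand side. Each level of arcs holds at most $2(4K)^dN$ registers, and there are at most $2(2K)^d\kappa N$ terminal registers. Hence

$$
\#\text{registers}\le 2(4K)^dN(L+\kappa). \tag{5}
$$

**Proposition 1 (Exactness)** *Let Assumption 1 hold and let $c$ have an encoding. For all marginals $u,v$, the folded LP has value $\mathrm{OT}(u,v)$. In every optimal solution, the arcs with $\mu_e>0$ form a tree directed away from the root. Give each level-0 key $k$ of this tree the block spelled by the labels on its path, and place mass $|\rho_{kij}|$ on the $i$-th source and $j$-th target of that block. The result is an optimal coupling.*

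The proof is in Appendix A.1. Applying the proposition to the squared Euclidean cost gives the main result, proved in Appendix A.2.

**Theorem 1 (One-solve refinement)** *Fix $d$, let Assumption 1 hold, and let $c(s,t)=\|s-t\|^2$.*

*(a) There is an explicit LP of size*
$$O\bigl(N(\beta+1)(\kappa+\log r)\bigr),$$
*in which the marginals appear only on the right-hand side, with the following property. For all marginals $u,v$, its value is $\mathrm{OT}(u,v)$, and every optimal solution yields an optimal coupling.*

*(b) Algorithm 1 forms a single LP, of size*
$$O\bigl(N\min\{\kappa R^d,\ (\beta+1)(\kappa+\log R)\}\bigr).$$
*It returns a global optimizer of (1) if $R\ge r$, or if some optimal coupling is supported within $\ell_\infty$ distance $R$ of $\Gamma$.*

**Remark 1 (Point clouds)** For quasi-uniform clouds with $\beta=O(\log n)$, part (a) gives size $O(n\log^2n)$. The same bound holds for independent samples from bounded densities on $[0,1)^d$, truncated to $O(\log n)$ bits. To see this, dilate by a power of two $r$ with $r^d=\Theta(n/\log n)$. A Chernoff bound and a union bound over cells give $\kappa=O(\log n)$, and hence $N=O(n)$, with probability at least $1-1/n$.

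**Remark 2 (Comparison with `HALO`)** Let $q,D_0,L_0,R_0$ be the coverage, neighborhood radius, Lipschitz and stability constants of the `HALO` theorem, and let the source masses be positive. Suppose that $(s,t)$ is in the support of an optimal iterate with extracted map $M$. Let $s'\ne s$ be the neighbor covering the direction $t-M(s)$. Monotonicity gives

$$q\|t-M(s)\|\,\|s'-s\|\le\langle t-M(s),s'-s\rangle\le\langle M(s')-M(s),s'-s\rangle\le L_0D_0\|s'-s\|.$$

For coarse cells of bounded diameter, the hypothesis of (b) therefore holds with $R=R_0+L_0D_0/q+O(1)$. On quasi-uniform clouds, (b) keeps the linear size bound and replaces $O(R^d)$ solves by one.

Part (a) also covers instances where $R$ is large. Take sources $(1,0),(r-2,r-1)$ and targets $(1,r-3),(r-2,0)$ with equal masses and $r\ge8$. The inner product of the source and target differences is $-2(r-3)$. After $2\times2$ pixels are merged, it is $2(r-2)$. The coarse and fine optimal matchings are thus opposite, and $R$ is of order $r$.

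**Remark 3 (Unknown radius)** Suppose that the hypothesis of (b) holds for an unknown $R\ge2$. Run Algorithm 1 with radii $2^{2^k}$, $k=0,1,\dots$, skipping infeasible programs. The output is globally optimal for every $k\ge\log_2\log_2R$. Up to the first such $k$ the radius is at most $R^2$, so the sizes are $O(N(\beta+1)(\kappa+\log R))$. This is an iteration bound and does not include a stopping test.

**Remark 4 (Precision)** Some hypothesis on precision is necessary in (a) when the constraints have rational coefficients, as ours do. For Dirac marginals at $s$ and $t$, such an LP has a rational optimal solution. Hence $\|s-t\|^2$ lies in the $\mathbb Q$-span of its objective coefficients. If the coordinates are algebraically independent, these $|\mathbb S||\mathbb D|$ numbers are linearly independent over $\mathbb Q$, so the LP needs at least $|\mathbb S||\mathbb D|$ variables.

## 3 General Costs

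Proposition 1 uses the cost only through its encoding. An encoding exists when the mixed Hessian is definite and the cost can be evaluated by a shallow circuit.

**Theorem 2 (Uniformly twisted costs)** *Let Assumption 1 hold. Let $c^\circ\in C^2([0,r]^d\times[0,r]^d)$ be uniformly twisted, in the sense that $H=-\nabla^2_{st}c^\circ$ satisfies*

$$\|H\|\le\Lambda,\qquad \langle x,Hx\rangle\ge\lambda\|x\|^2\quad(x\in\mathbb R^d)$$

*everywhere, for some $\lambda>0$. Let $c$ be defined on all pairs of points of $2^{-\beta}\mathbb Z^d\cap[0,r)^d$, with $|c-c^\circ|\le\Lambda$. Suppose that a Boolean circuit of fan-in two and depth at most $h$, where $h\ge1$, computes $c$ in signed fixed-point binary from the bits of the two points. Suppose that it has at most $2^h$ inputs and outputs.*

*Then the conclusion of Theorem 1(a) holds for $c$ with an LP of size at most $C\kappa N2^{C'dh}$. Here $C$ depends only on $d$ and $\Lambda/\lambda$, and $C'$ is absolute.*

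For quasi-uniform clouds, bounded $\Lambda/\lambda$ and $h=O(\log\log n)$, the size is $n\operatorname{polylog}n$. This depth allows any fixed number of additions and multiplications of $O(\log n)$-bit numbers. Powers of the distance are not uniformly twisted near the diagonal in general, but they can be treated one scale at a time.

**Corollary 1 (Wasserstein-$p$ costs)** *Fix $d$ and a rational $p>1$, and let Assumption 1 hold. For an integer $\gamma\ge L$, let $c(s,t)=2^{-\gamma}\lfloor2^\gamma\|s-t\|^p\rfloor$. Then the conclusion of Theorem 1(a) holds for $c$ with an LP of size at most $C\kappa N(\beta+\gamma+2)^C$, where $C=C(d,p)$.*

For probability marginals, the resulting coupling is within $2^{-\gamma}$ of optimal for the unrounded cost. If $p$ is an even integer and $\gamma\ge p\beta$, no rounding occurs. The proofs are in Appendices A.3 and A.4.

## 4 Discussion

On quasi-uniform clouds of logarithmic precision, the refinement loop of hierarchical OT can be replaced by one exact LP of near-linear size. No regularity of the marginals or of the transport map is needed. A good warm start makes the LP smaller, and correctness can always be secured without one. Because the marginals enter linearly, they may also be variables of a larger program. For example, a barycenter of $k$ measures on a fixed support of this kind is given by one LP with $k$ copies of the construction.

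The results have four limitations.

- They concern a new refinement rule and do not remove the assumptions for the shielding iteration of `HALO` itself.
- They bound the density of both clouds and measure size by the volume of the bounding cube. They are therefore weaker for points concentrated on a surface.
- The unconditional size exceeds $O(n)$ by logarithmic factors. We do not know whether these are necessary.
- The constant $(4K)^d$ in (5) is large. We report no experiments and prove no bound on the iterations of the inner LP solver.

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 1

If the total mass is zero, all registers vanish and there is nothing to prove. Assume that it is positive.

**Step 1: upper bound.** A pair $(s,t)$ determines a chain of blocks from the root to level $0$, and hence a path of arcs. On each arc of this path, put $[\omega(s,B)]$ and $[\omega(t,B)]$ in the slots of $s$ and $t$, where $B$ is the parent block. Put the level-0 tags in the corresponding terminal registers. This solution is feasible for the Dirac marginals at $s$ and $t$. By Conditions 2 and 3, its objective telescopes to $c(s,t)$.

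Sum these solutions with weights $\pi(s,t)$, where $\pi$ is a coupling. The result is feasible for $(u,v)$. Convex positively homogeneous functions are subadditive, so $J\le\sum c\,\pi$. The LP value is therefore at most $\mathrm{OT}(u,v)$.

**Step 2: active blocks.** Take optimal dual potentials $f,g$ for (1), including the points of zero mass, and put

$$\Delta(s,t)=c(s,t)-f(s)-g(t)\ge0.$$

A coupling is optimal exactly when it is supported on $\{\Delta=0\}$. Call a block of side $w$ *active* if it contains a pair with $\Delta\le16Aw^2$. The root is active, and so is the parent of every active block.

Each key belongs to at most one active block. Indeed, witnesses $(s,t)$ and $(s',t')$ from two such blocks would satisfy

$$c(s,t)+c(s',t')-c(s,t')-c(s',t)=\Delta(s,t)+\Delta(s',t')-\Delta(s,t')-\Delta(s',t)\le32Aw^2,$$

contrary to Condition 4.

Call a key $k$ *live* if it has an active block, denoted $B(k)$, and *dead* otherwise. Call an arc *good* if its tail $k$ is live and the child of $B(k)$ with the arc's label is active. Call all other arcs *bad*. If a good arc has head $k'$, then $k'$ is live and that child is $B(k')$. A block determines its parent and its label, so every key has at most one incoming good arc.

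**Step 3: truncated potentials.** Let $B$ be an active block of level $\ell$ and side $w$. The function $c-c_L$ is separable. By Condition 2, each $c_{j+1}-c_j$ with $j\ge\ell$ is separable on $B$. We can therefore write

$$\Delta(s,t)=c_\ell(s,t)+F_B(s)+G_B(t)\quad\text{on }B,\qquad \min F_B=0.$$

Evaluating at a minimizer of $F_B$ gives $G_B\ge-Aw^2$. Define

$$\tilde F_B=\min\{F_B,6Aw^2\},\qquad\tilde G_B=\min\{G_B,6Aw^2\},\qquad\tilde\Delta_B=c_\ell+\tilde F_B+\tilde G_B.$$

If neither truncation takes effect at $(s,t)$, then $\tilde\Delta_B=\Delta$ there. Otherwise $\tilde\Delta_B\ge(-1+6-1)Aw^2$. Truncation only lowers values, and $\tilde\Delta_B\le(1+6+6)Aw^2$. Hence

$$
\min\{\Delta,4Aw^2\}\ \le\ \tilde\Delta_B\ \le\ \min\{\Delta,13Aw^2\}\quad\text{on }B. \tag{6}
$$

To each source site $(k,\sigma)$ of level $\ell$, assign a linear function on registers:

$$
\Theta_{k,\sigma}(\rho)=\begin{cases}\tilde F_B(s)\,|\rho|+Aw^2\operatorname{dist}(\rho,\omega(s,B)),&k\text{ live},\\[2pt] 6Aw^2|\rho|,&k\text{ dead}.\end{cases}
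$$

In the first case, $B=B(k)$ and $s$ is the source in slot $\sigma$ of $B$. Define $\Theta'_{k,\sigma}$ for target sites in the same way, using $\tilde G_B$. In all cases,

$$
\Theta_{k,\sigma}(\rho)\le7Aw^2|\rho|,\qquad\Theta'_{k,\sigma}(\rho)\le7Aw^2|\rho|. \tag{7}
$$

**Step 4: reduced costs.** Fix any feasible solution. For an arc $e$ from $k$ to $k'$ with label $(a,b)$, put

$$
\begin{aligned}
\mathcal R_e={}&\sum_\sigma\Bigl(\Theta_{k,a\sigma}(\rho_{e,\sigma})+\Phi_{e,\sigma}(\rho_{e,\sigma})-\Theta_{k',\sigma}(T_e\rho_{e,\sigma})\Bigr)\\
&+\sum_\sigma\Bigl(\Theta'_{k,b\sigma}(\rho'_{e,\sigma})+\Phi'_{e,\sigma}(\rho'_{e,\sigma})-\Theta'_{k',\sigma}(T_e\rho'_{e,\sigma})\Bigr).
\end{aligned}
$$

For a terminal, put

$$\mathcal R_{kij}=\Theta_{k,i}(\rho_{kij})+\Theta'_{k,j}(\rho'_{kij})+\Psi(\rho_{kij},\rho'_{kij}).$$

When these quantities are summed, conservation and linearity cancel the potentials at every site below the root. At the root, the potentials of the supplies remain. The supplies carry the correct tags, so their distance terms vanish. Therefore

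$$\sum_e\mathcal R_e+\sum_{k,i,j}\mathcal R_{kij}=J+\langle u,\tilde F_{\rm root}-f_0\rangle+\langle v,\tilde G_{\rm root}-g_0\rangle.$$

We have $(F_{\rm root}-f_0)(s)+(G_{\rm root}-g_0)(t)=\Delta(s,t)-c(s,t)$. Its sum against an optimal coupling is $-\mathrm{OT}(u,v)$. Since $\tilde F\le F$ and $\tilde G\le G$, we obtain

$$
\sum_e\mathcal R_e+\sum_{k,i,j}\mathcal R_{kij}\le J-\mathrm{OT}(u,v). \tag{8}
$$

**Step 5: the reduced costs are nonnegative.** Let $e$ enter level $\ell$. Its head has side $w=2^\ell$ and its tail has side $2w$. In each case below we bound the source summands of $\mathcal R_e$ from below by $x_\sigma|\rho_{e,\sigma}|$, and the target summands by $y_\sigma|\rho'_{e,\sigma}|$. The balance constraint (3) then gives

$$\mathcal R_e\ge\mu_e\min_{\sigma,\sigma'}(x_\sigma+y_{\sigma'}).$$

When the tail is live, let $B$ be its block and $B'$ the child with the label of $e$. Let $s,t$ be the points in slots $\sigma,\sigma'$ of $B'$, and let $\omega,\omega'$ be their tags in $B$.

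*Good arc.* Here $B'$ is the block of the head, and $\operatorname{dist}(T_e\rho,\omega(s,B'))=\operatorname{dist}(\rho,\omega)$. This distance has coefficient $4Aw^2$ from the tail, $-Aw^2$ from Condition 2, and $-Aw^2$ from the head. Its net contribution is nonnegative. We may therefore take

$$x_\sigma=\tilde F_B(s)+\Phi_{e,\sigma}([\omega])-\tilde F_{B'}(s),$$

and similarly $y_{\sigma'}$. Condition 2 and (6) give

$$x_\sigma+y_{\sigma'}=\tilde\Delta_B(s,t)-\tilde\Delta_{B'}(s,t)\ge\min\{\Delta,16Aw^2\}-\min\{\Delta,13Aw^2\}\ge0.$$

*Bad arc with live tail.* The distance term of the tail again absorbs the error in Condition 2. Using (7) at the head, we may take

$$x_\sigma=\tilde F_B(s)+\Phi_{e,\sigma}([\omega])-7Aw^2,$$

and similarly $y_{\sigma'}$. The block $B'$ is not active, so $\Delta(s,t)>16Aw^2$. Then (6) gives $\tilde\Delta_B(s,t)\ge16Aw^2$, and

$$x_\sigma+y_{\sigma'}=\tilde\Delta_B(s,t)-c_\ell(s,t)-14Aw^2\ge Aw^2.$$

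*Dead tail.* By Condition 1 and (7), we may take $x_\sigma=y_{\sigma'}=(24-1-7)Aw^2$.

*Terminals.* If $k$ is dead, then $\mathcal R_{kij}\ge11A|\rho_{kij}|$. If $k$ is live, let $(s,t)$ be the pair with slots $i,j$ in $B(k)$. The distance terms of the potentials cancel those of Condition 3, so

$$\mathcal R_{kij}\ge|\rho_{kij}|\,\tilde\Delta_{B(k)}(s,t)\ge|\rho_{kij}|\min\{\Delta(s,t),4A\}.$$

Now (8) gives $J\ge\mathrm{OT}(u,v)$. Together with Step 1, this shows that the LP has value $\mathrm{OT}(u,v)$.

**Step 6: recovering the coupling.** In an optimal solution, all reduced costs vanish. By Step 5, bad arcs and dead terminals carry no mass. A live terminal carries mass only if its pair has $\Delta=0$.

Every key has at most one incoming good arc. By conservation, every key below the root that emits mass also receives mass. The arcs with $\mu_e>0$ therefore form a tree from the root, and the labels on the path to a key $k$ spell $B(k)$. The measure $\pi$ in the statement is thus supported on $\{\Delta=0\}$, within active blocks.

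It remains to check its marginals. We claim that, for every active block $B$ and every source $s$ of $B$, the mass leaving the site of $s$ at $\mathrm{key}(B)$ equals $\sum_{t:(s,t)\in B}\pi(s,t)$. At level $0$ this is the definition of $\pi$.

At a higher level, this mass leaves along good arcs to the active children whose source cubes contain $s$. Each such arc is the only one that can carry mass into its head. Conservation and induction therefore identify its contribution with the mass that $\pi$ assigns to $s$ in that child. Inactive children contain no active block and so carry no mass of $\pi$. This proves the claim.

At the root, the claim gives $\sum_t\pi(s,t)=u_s$. The same argument gives the marginal $v$. Hence $\pi$ is an optimal coupling. ∎

### A.2 Proof of Theorem 1

**Part (a).** We construct an encoding with $A=4d$ and $K=\lceil9\sqrt d\rceil+1$.

The tag of a point consists of its $d\beta$ fractional bits. Bit $(j,k)$ is the coefficient of $2^{-k}$ in coordinate $j$, and its weight is $\theta_{jk}=2^{-k}/d$. The words $z(a,b)$ are empty. Define the linear map $\delta$ by

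$$\delta_j(\rho)=\sum_{k=1}^\beta2^{-k}\rho_{jk}\in[0,|\rho|].$$

Then $\delta([\omega])$ is the fractional part of a point with tag $\omega$, and

$$
\bigl\|\delta(\rho)-|\rho|\,\delta([\omega])\bigr\|_1\le d\operatorname{dist}(\rho,\omega). \tag{9}
$$

Let $\bar s,\bar t\in[0,w)^d$ be the offsets of $s,t$ in their cubes of level $\ell$, and put $c_\ell(s,t)=-2\langle\bar s,\bar t\rangle$. Then $|c_\ell|\le2dw^2$ and $c-c_L=\|s\|^2+\|t\|^2$. For an arc into level $\ell$ with label $(a,b)$, and a slot $\sigma=(\xi,i)$, define

$$
\Phi_{e,\sigma}(\rho)=-2w\bigl\langle b,\ (wa+\xi)|\rho|+\delta(\rho)\bigr\rangle,\qquad
\Phi'_{e,\sigma}(\rho)=-2w\bigl\langle a,\ \xi|\rho|+\delta(\rho)\bigr\rangle.
$$

For the terminals, define

$$\Psi(\rho,\rho')=-2\sum_{j,k}2^{-k}\min\{\rho_{jk},\delta_j(\rho')\}.$$

These functions are convex and positively homogeneous.

*Condition 1.* We have $\Phi,\Phi'\ge-4dw^2|\rho|$ and $\Psi\ge-2d|\rho|$.

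*Condition 2.* The offsets in the parent cubes are $wa+\bar s$ and $wb+\bar t$. Hence

$$c_{\ell+1}-c_\ell=-2w\langle b,wa+\bar s\rangle-2w\langle a,\bar t\rangle,$$

which is the required identity. By (9), replacing $|\rho|[\omega]$ with $\rho$ changes $\Phi$ or $\Phi'$ by at most $2wd\operatorname{dist}(\rho,\omega)$, and $2wd\le Aw^2$.

*Condition 3.* For a bit $x$ and $y\in[0,1]$ we have $\min\{x,y\}=xy$. Thus $\Psi([\omega],[\omega'])=c_0(s,t)$. The minimum is 1-Lipschitz in each argument. By (9) and the choice of weights,

$$\bigl|\Psi(\rho,\rho')-|\rho|\,c_0(s,t)\bigr|\le2d\operatorname{dist}(\rho,\omega)+2d\operatorname{dist}(\rho',\omega').$$

*Condition 4.* In (2), the product $(E_j+\zeta_j)(E_j+\zeta'_j)$ is at least $(K-1)^2$ when $E_j\ne0$, and at least $-1$ otherwise. The expression in Condition 4 therefore equals

$$
-2\langle s-s',t-t'\rangle\ge2w^2\bigl((K-1)^2-d\bigr)\ge160dw^2>32Aw^2. \tag{10}
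$$

Proposition 1 now gives exactness. Each register has $d\beta+1$ entries and appears in at most two conservation equations and one balance equation. The functions $\Phi,\Phi'$ are linear. After introducing one variable for each $\delta_j(\rho')$, the epigraph of $\Psi$ has size $O(\beta+1)$. By (5), the total size is $O(N(\beta+1)(\kappa+L))$.

**Unions of blocks.** Consider any family of blocks. Represent each by its list of pairs or by an exact folded LP. Let the marginals of the blocks be variables that sum to $u$ and $v$, and add the objectives.

The constraints of a folded LP force its marginals to be nonnegative and of equal total mass. For any such marginals, its minimum is the OT cost within the block. The combined LP therefore has the value of (1) restricted to the union of the blocks. An optimal solution is optimal in each block for that block's marginals. Summing the recovered couplings gives an optimizer of the restricted problem. The combined size is, up to a constant, the sum of the individual sizes.

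**Part (b).** Translating the two cubes of a block to the origin changes the squared Euclidean cost by a separable function. Part (a) therefore represents a block of side $w$ in size $O(\kappa w^d(\beta+1)(\kappa+\log w))$. Listing its pairs takes size $O(\kappa^2w^{2d})$.

Inequality (10) holds for arbitrary real points in the two blocks. Since $\Gamma$ is monotone, the blocks of side $w$ that meet it have distinct keys. Algorithm 1 thus selects at most $9^d(2Kr/w)^d$ blocks. Multiplying by the size per block and using $w\le2R$ gives the size bound.

If $w=r$, every pair is selected. Otherwise $R\le w$, so every pair within $\ell_\infty$ distance $R$ of $\Gamma$ lies in a selected block. Under either hypothesis of (b), the union contains the support of a global optimizer. The restricted optimizer is then globally optimal. ∎

### A.3 Proof of Theorem 2

**Local costs.** Write

$$\square(s,p;t,q)=c(s,t)-c(s,q)-c(p,t)+c(p,q).$$

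Integrating the mixed Hessian of $c^\circ$ along the two segments gives

$$
\bigl|\square(s,p;t,q)+\langle s-p,\bar H(t-q)\rangle\bigr|\le4\Lambda, \tag{11}
$$

where $\bar H$ is an average of values of $H$. It satisfies the same two bounds as $H$.

Let $p,q$ be the lower corners of the level-$\ell$ cubes containing $s,t$, and let $p^+,q^+$ be those of their parents. Define $c_\ell(s,t)=\square(s,p;t,q)$. Then $c-c_L$ is separable, and expanding the terms gives

$$
c_{\ell+1}(s,t)-c_\ell(s,t)=\square(s,p^+;q,q^+)+\square(p,p^+;t,q). \tag{12}
$$

By (11), $c_\ell$ and both terms on the right of (12) have absolute value at most $6d\Lambda w^2$.

**Tags.** The tag of a point consists of all its $d(L+\beta)$ bits, and $z(a,b)=(a,b)$. Every tag in every block has length at most $m:=2^{h+1}$. We take $\theta_k=1/m$.

The first term of (12) is a function of the source tag in the parent block and the label of the arc. The second is a function of the target tag and the label. The value $c_0(s,t)$ is a function of the two terminal tags.

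Let $\alpha$ denote any of these three quantities, with $w=1$ for the last. It is computed by four copies of the circuit for $c$, followed by additions and subtractions. These operations and the extraction of positive and negative parts have depth $O(h)$. Each binary digit $\alpha_k^\pm$ of $\max\{\pm\alpha,0\}$ is therefore given by a formula with at most $M=2^{O(h)}$ leaves, where the constant in the exponent is absolute. We may take its gates to be AND and OR, and its leaves to be literals or constants. On the tags of actual points,

$$\alpha=\sum_k2^k(\alpha_k^+-\alpha_k^-).$$

We keep only the digits with $2^k\le6d\Lambda w^2$, since the others vanish on those tags. There are $O(2^h)$ retained digits, and $\sum_k2^k\le12d\Lambda w^2$.

**Convex extensions.** Extend a formula $\phi$ to a function $\hat\phi$ on registers by the following rules.

- A positive literal becomes $\rho_i$, and a negative literal becomes $|\rho|-\rho_i$.
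- The constants $0$ and $1$ become $0$ and $|\rho|$.
- The gate $x\vee y$ becomes $\max\{x,y\}$.
- The gate $x\wedge y$ becomes $\max\{0,x+y-|\rho|\}$.

Each gate is convex in $(x,y,|\rho|)$, and is nondecreasing and 1-Lipschitz in each of $x,y$. By induction, $\hat\phi$ is convex and positively homogeneous, takes values in $[0,|\rho|]$, and has an epigraph description of size $O(M)$. It also satisfies $\hat\phi([\omega])=\phi(\omega)$ and

$$\bigl|\hat\phi(\rho)-|\rho|\,\phi(\omega)\bigr|\le M\max_i\bigl|\rho_i-\omega_i|\rho|\bigr|\le Mm\operatorname{dist}(\rho,\omega).$$

For a formula in two tags, evaluated on registers of equal mass, the same bound holds with the sum of the two distances.

For each of the three choices of $\alpha$, define the corresponding function $\Phi$, $\Phi'$ or $\Psi$ as

$$\sum_k2^k\Bigl(\widehat{\alpha_k^+}+\widehat{\neg\alpha_k^-}-|\rho|\Bigr),$$

with negations pushed to the leaves. This function is convex, equals $\alpha$ on the tags of actual points, and is at least $-12d\Lambda w^2|\rho|$. Its deviation from $|\rho|\alpha$ is at most $24d\Lambda Mmw^2$ times the relevant distance. Conditions 1–3 therefore hold with $A=24d\Lambda Mm$.

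**Separation.** Take

$$K=\Bigl\lceil4\sqrt d\,\Lambda/\lambda+\sqrt{66A/\lambda}\Bigr\rceil.$$

For pairs as in (2) we have $\|E\|\ge K$. By (11),

$$
\begin{aligned}
\square(s,s';t,t')&\ge w^2\bigl(\lambda\|E\|^2-2\Lambda\sqrt d\,\|E\|-\Lambda d\bigr)-4\Lambda\\
&\ge w^2\bigl(\tfrac12\lambda\|E\|^2-5d\Lambda\bigr)\ \ge\ w^2(33A-5d\Lambda)\ >\ 32Aw^2.
\end{aligned}
$$

This is Condition 4, so Proposition 1 applies.

**Size.** Each register, together with its cost function, contributes size $2^{O(h)}$. Also $L+\kappa\le\kappa(2^h+1)$, and $K$ is at most $2^{O(h)}$ times a constant depending on $d$ and $\Lambda/\lambda$. The bound follows from (5). ∎

### A.4 Proof of Corollary 1

We use the dyadic form of the well-separated pair decomposition (Callahan & Kosaraju, 1995). Starting at the root, subdivide each block $(P,Q)$ of positive level with $\|P-Q\|_\infty\le1$. This partitions $\mathbb S\times\mathbb D$ into blocks with $\|P-Q\|_\infty\le3$. At most $7^d(r/w)^d$ of them have side $w$. Represent the blocks of side $1$ by listing their pairs, which takes total size $O(\kappa N)$.

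Every other block of the partition has $\|P-Q\|_\infty\ge2$, so $w\le\|s-t\|\le4\sqrt d\,w$ on its closure. For $c^\circ=\|s-t\|^p$, the matrix $H$ is symmetric. Each of its eigenvalues is $p\|s-t\|^{p-2}$ or $p(p-1)\|s-t\|^{p-2}$. We can therefore take $\lambda$ and $\Lambda$ to be multiples of $w^{p-2}$ by positive constants depending only on $d,p$, with $\Lambda\ge w^{p-2}$. The rounding error satisfies

$$|c-c^\circ|\le2^{-\gamma}\le1/r\le w^{p-2}\le\Lambda.$$

It remains to bound the circuit depth. Jeřábek (2012) proves that, for every fixed degree, the complex roots of a rational polynomial with coefficients given in binary can be approximated to a given number of bits by threshold circuits of constant depth and polynomial size. Such circuits convert to fan-in-two circuits of logarithmic depth.

Write $p=p_1/p_2$ with positive integers $p_1,p_2$. The number $2^\gamma\|s-t\|^p$ is the largest real part of a root of

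$$X^{2p_2}-2^{2p_2\gamma}\bigl(\|s-t\|^2\bigr)^{p_1}.$$

Approximate it within $1/4$. Its floor is then found by raising a constant number of candidate nonnegative integers to the power $2p_2$ and comparing. Since $L\le\gamma$, the cost $c$ has a circuit meeting the requirements of Theorem 2 with $h=O_{d,p}(\log(\beta+\gamma+2))$. Within a block, we fix the leading bits of both points and translate the cubes to the origin.

Theorem 2 represents each block of side $w$ in size $\kappa^2w^d(\beta+\gamma+2)^{O_{d,p}(1)}$. Combine the blocks as in Appendix A.2 and sum over the at most $\gamma+1$ levels. This gives the stated size. ∎
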